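\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Bc}{\mathcal{B}_c}
\newcommand{\Lc}{\mathcal{L}_c}
\DeclareMathOperator{\tr}{tr}

\title{\bf Robust Kalman Filtering: Exact Saddle Point\\ over Markov Models below a Tolerance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax filtering when the actual model is an arbitrary Markov model, possibly nonlinear, non-Gaussian and time-varying, whose transitions have expected Kullback-Leibler divergence at most $c$ from those of a detectable linear Gaussian model with full rank noise. The cost is the long-run mean square prediction error. For $c$ below an explicit bound, and more generally whenever an $H^\infty$ norm test is passed, we prove that this nonconvex game has a saddle point. The least favorable model is linear, Gaussian, time-invariant and of the nominal order, and its Kalman filter is minimax among all causal estimators. For scalar marginally stable or unstable models with uncorrelated noises the test is also necessary for this pair to be a saddle point, so a restriction on $c$ cannot be avoided.
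\end{abstract}

\section{Introduction}

Suppose that a state must be estimated from a state-space model whose transition law is only approximately known. A natural remedy is to surround the nominal transition law with a neighborhood, to find the least favorable model in it, and to use the optimal filter for that model.

Levy and Nikoukhah \cite{LN} proposed to form this neighborhood by bounding, at each time, the Kullback-Leibler divergence between the actual and nominal Markov transition densities; see also \cite{HS,YUP} for a single bound over the whole horizon. They obtained a risk-sensitive filter with a time-varying risk parameter. This filter converges for small tolerances \cite{ZL1,Z2}, and it has been extended to other divergences and to degenerate densities \cite{Z1,YZ}. Zorzi and Levy \cite{ZL2} proved that the associated least favorable model also converges for small tolerances.

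That model, however, has order $2n$ when the nominal order is $n$. Its noise is generated by feedback from the prediction error of the filter, which is not a function of the current state. In general it is therefore not a Markov model in the nominal state. Indeed, the game solved in \cite{LN} is myopic, and it does not require the maximizer's transition density to be normalized for each value of the state. It remains to find the least favorable \emph{Markov} model and the filter which is optimal against it.

Two obstacles arise. First, mixtures of Markov laws are not Markov, so minimax theorems do not apply. Second, the Gaussian process with the same covariance as a nonlinear Markov chain need not be Markov, so one cannot pass to Gaussian models by matching moments. Convexity and moment matching are the usual routes to saddle points for uncertain noise statistics, from \cite{PL,VP} to the recent works \cite{TIKK,FFZFL,KHMH,AHK}. In \cite{AHK}, for instance, the conditional means are required to remain nominal. For uncertain system matrices, \cite{MM} works with linear filters and a least favorable prior on the parameters, and \cite{ACC} points out that the saddle point can be lost. Per-step divergence constraints are treated exactly in \cite{FFZ}, but for control with a fully observed state, where the cost involves no filter memory.

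In this paper we solve the Markov problem, for the long-run average error and an expected divergence of at most $c$ per step, under a restriction on $c$. The nominal model is any detectable model with full rank noise. For every $c>0$ we construct a linear model of order $n$ and an associated $H^\infty$ norm $\nu$. If $\nu\le1$, this model and its Kalman filter form a saddle point against all Markov models in the ball and all causal estimators. The condition holds for $c\le\bar c$, with $\bar c$ explicit. If $\nu<1$, every nearly least favorable Markov model on a long interval is close to the linear one in average divergence. We also show that the solution differs from that of \cite{LN,ZL2}. Under a nondegeneracy condition and for small $c$, no filter which keeps the nominal state and output matrices and only changes the gain is minimax. For a scalar family we find the exact range of $c$ in which our saddle point persists. We do not solve the game when $\nu>1$.

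The main step is to write the part of the cost that cannot be expressed through single transitions as a bilinear form in forward and backward innovations. For a Markov model, \emph{both} factors can be replaced by their conditional means given a single state, and both means are controlled by the same divergence. Backward innovations come from stochastic realization theory \cite{LP}. The use of relative entropy under time reversal is due to F\"ollmer \cite{Fol}, and the joint use of the two time directions is in the spirit of Lyons and Zheng \cite{LyZ}.

Section~\ref{sec:prob} states the problem and introduces the candidate models. Section~\ref{sec:saddle} establishes the saddle point. Section~\ref{sec:perf} compares it with non-Markov models and with filters of the usual form. Section~\ref{sec:ex} treats the scalar family, and Section~\ref{sec:conc} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X>0$ ($X\ge0$) for a positive definite (semi-definite) matrix. A matrix is stable if its eigenvalues lie in the open unit disk. Differential entropy is denoted by $h$, and $D_{KL}(\tilde f\|f)=\int\tilde f\log(\tilde f/f)$. We use two standard facts: the Gaussian law maximizes $h$ for a given second moment, and
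\begin{equation}\label{DV}
\textstyle\int\psi\tilde f\le D_{KL}(\tilde f\|f)+\log\int e^{\psi}f .
\end{equation}

\section{Robust filtering over Markov models}\label{sec:prob}

The nominal model is
\begin{equation}\label{nom}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\end{equation}
with $x_t\in\R^n$, $y_t\in\R^p$ and $v_t\in\R^m$, where $m=n+p$. The $v_t$ are independent $\N(0,I)$ vectors, independent of $x_0$, which has a nondegenerate Gaussian density $f_0$. Throughout, $[\,B^T\;D^T\,]^T$ is invertible and $(A,C)$ is detectable. Let $\phi(x_{t+1},y_t|x_t)$ be the transition density of \eqref{nom}.

A \emph{Markov model} $q$ is specified by an initial density $\tilde f_0$ and by conditional probability densities $\tilde\phi_t$, the joint density of states and observations being $\tilde f_0(x_0)\prod_t\tilde\phi_t(x_{t+1},y_t|x_t)$. Under $q$ we define $v_t$ by solving \eqref{nom}. For a tolerance $c>0$, put
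\[
d_t(q)=\E_q\log\frac{\tilde\phi_t(x_{t+1},y_t|x_t)}{\phi(x_{t+1},y_t|x_t)},\qquad
\Bc=\{q:\ D_{KL}(\tilde f_0\|f_0)<\infty,\ d_t(q)\le c\text{ for all }t\}.
\]
These are the models and divergences of \cite[Eqs.~(3.8) and (3.10)]{LN}. The myopic game of \cite{LN} further conditions the divergence on past observations, which we do not do. The ball $\Bc$ contains nonlinear dynamics and sensors, as well as non-Gaussian and state-dependent noises.

An estimator $g$ is any sequence of Borel functions $\hat x_t=g_t(Y_{t-1})$, where $Y_{t-1}=(y_0,\dots,y_{t-1})$. Its cost is
\[
J_T(g,q)=\frac1T\sum_{t=0}^{T-1}\E_q\|x_t-\hat x_t\|^2,\qquad J(g,q)=\limsup_{T\to\infty}J_T(g,q),
\]
and the problem is
\begin{equation}\label{game}
\inf_g\ \sup_{q\in\Bc}J(g,q).
\end{equation}

We now describe the candidates for the least favorable model. Let $k$ be the number of eigenvalues of $A$ in the open unit disk, counted with multiplicity. Choose $S\in\R^{k\times n}$ of full row rank such that $SA=A_-S$ with $A_-$ stable, and set $B_-=SB$, which has full row rank. The stable part $z_t=Sx_t$ of the state obeys
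\begin{equation}\label{z}
z_{t+1}=A_-z_t+B_-v_t.
\end{equation}
If $k=0$, all terms involving $z_t$ are absent.

A \emph{linear model} is a pair $(H,K)$ with $H\in\R^{m\times k}$ and $K>0$ such that $F=A_-+B_-H$ is stable. It stands for the Markov model $v_t=Hz_t+w_t$, where $w_t$ is white Gaussian noise with covariance $K$. Equivalently,
\begin{equation}\label{lin}
x_{t+1}=\tilde Ax_t+Bw_t,\quad y_t=\tilde Cx_t+Dw_t,\qquad \tilde A=A+BHS,\quad\tilde C=C+DHS.
\end{equation}
Let $\Sigma>0$ solve $\Sigma=F\Sigma F^T+B_-KB_-^T$. We start \eqref{lin} from a nondegenerate centered Gaussian law under which $z_0$ has covariance $\Sigma$. Then every $d_t$ equals
\begin{equation}\label{d}
d(H,K)=\tfrac12\left[\tr K-\log\det K-m+\tr(H\Sigma H^T)\right].
\end{equation}
Let $\Lc\subset\Bc$ be the set of linear models with $d(H,K)\le c$.

Since $S\tilde A=FS$, an eigenvector of $\tilde A$ whose eigenvalue has modulus at least one lies in $\ker S$, where $(\tilde A,\tilde C)$ agrees with $(A,C)$. So \eqref{lin} is detectable, and its noise has full rank. By standard Kalman filtering theory \cite{KSH}, its optimal prediction error covariance converges, from any initial value, to the stabilizing solution $P>0$ of the algebraic Riccati equation. With $G$ the limiting gain, $\bar A=\tilde A-G\tilde C$ and $\bar B=B-GD$, the pair $(P,G)$ is characterized by the stability of $\bar A$ and by
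\begin{equation}\label{kal}
P=\bar AP\bar A^T+\bar BK\bar B^T,\qquad \bar AP\tilde C^T+\bar BKD^T=0.
\end{equation}
The steady-state Kalman filter of the model is
\begin{equation}\label{filt}
\hat x_{t+1}=\tilde A\hat x_t+G(y_t-\tilde C\hat x_t),\qquad\hat x_0=0.
\end{equation}
We also need the matrices $W$, $X$, $N$ and $\Delta$ defined by
\begin{equation}\label{aux}
W=\bar A^TW\bar A+I,\quad X=F^TXF+H^TH,\quad N=PS^T\Sigma^{-1},\quad\Delta=P-N\Sigma N^T.
\end{equation}
On any of these matrices, the subscript $0$ refers to the nominal model $(H,K)=(0,I)$.

We call a linear model \emph{critical} if $d(H,K)=c$ and, for some $\theta>0$,
\begin{equation}\label{crit}
K^{-1}=I+B_-^TXB_--\theta\bar B^TW\bar B,\qquad H+B_-^TXF=\theta\bar B^TW\bar AN.
\end{equation}
To a critical model we associate the number
\begin{equation}\label{nu}
\nu=2\theta\max_{\omega\in\R}\left\|K^{1/2}\bar B^TW\bar A\,(e^{i\omega}I-\bar A)^{-1}(\Delta-\bar A\Delta\bar A^T)^{1/2}\right\|.
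\end{equation}
The last square root exists by Lemma~\ref{lem:r} below. The design thus has two steps:
\begin{enumerate}
\item Find a critical model, for example by maximizing $\tr P$ over $\Lc$.
\item Check that $\nu\le1$. We will show that \eqref{filt} then solves \eqref{game}.
\end{enumerate}

\section{Construction of the saddle point}\label{sec:saddle}

We first show that critical models always exist. Set $\delta=2\sqrt{mc}+2c$.

\begin{lemma}\label{lem:mom}
For every $q\in\Bc$ and every $t$, we have $\E_q\|v_t\|^2\le m+\delta$.
\end{lemma}

\begin{proof}
By convexity, the divergence of the law of $v_t$ from $\N(0,I)$ is at most $c$. Hence $s=\E_q\|v_t\|^2/m$ is finite by \eqref{DV}, and the maximum entropy property gives $s-1-\log s\le2c/m$. The left side increases for $s\ge1$. The claim follows from $\log(1+2a+2a^2)\le2a$ with $a=\sqrt{c/m}$.
\end{proof}

\begin{proposition}\label{prop:ex}
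For every $c>0$, the function $\tr P$ attains its maximum on $\Lc$, and every maximizer is critical. Every critical model satisfies
\begin{equation}\label{theta}
\theta\tr P=2c+\log\det K\le\delta.
\end{equation}
\end{proposition}

\begin{proof}
On $\Lc$, formula \eqref{d} confines $K$ to a compact set of positive definite matrices. Since $\Sigma\ge B_-KB_-^T$, it also bounds $H$. Lemma~\ref{lem:mom} and \eqref{z} bound $\Sigma$. At a limit point of triples $(H,K,\Sigma)$ we have $\Sigma>0$ and $\Sigma-F\Sigma F^T>0$, so $F$ is stable. Thus $\Lc$ is compact. Since $\bar A$ is stable, the implicit function theorem shows that $P$ is a smooth function of $(H,K)$. Hence a maximizer exists.

Differentiate the first equation in \eqref{kal} along a direction $(\dot H,\dot K)$. The terms containing $\dot G$ vanish by the second equation, which leaves
\[
\dot P=\bar A\dot P\bar A^T+\bar B\dot HSP\bar A^T+\bar APS^T\dot H^T\bar B^T+\bar B\dot K\bar B^T.
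\]
Differentiating also the equation for $\Sigma$, and using \eqref{aux}, we obtain
\begin{align}
\tr\dot P&=\tr(\bar B^TW\bar B\dot K)+2\tr(\dot H^T\bar B^TW\bar AN\Sigma),\label{dP}\\
2\dot d&=\tr\big((I-K^{-1}+B_-^TXB_-)\dot K\big)+2\tr\big(\dot H^T(H+B_-^TXF)\Sigma\big).\nonumber
\end{align}
Along $(0,K)$ the first derivative equals $\tr P>0$, so the gradient of $\tr P$ never vanishes. The Fritz John conditions at a maximizer therefore give $d=c$ and \eqref{crit} with some $\theta\ge0$.

Suppose that $\theta=0$. Then $H=-B_-^TXF$, and $A_-=F-B_-H$ yields
\[
A_-^TXA_-=X+H^T(I+B_-^TXB_-)H\ge X\ge0.
\]
Since $A_-$ is stable, $X=0$. Hence $H=0$, $K=I$ and $d=0$, a contradiction.

Finally, multiply the first equation in \eqref{crit} by $K$ and take traces. This gives $\theta\tr P=\tr K+\tr(H\Sigma H^T)-m$. The right side equals $2c+\log\det K$ by \eqref{d}, and it is at most $\delta$ by Lemma~\ref{lem:mom}.
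\end{proof}

Fix now a critical model $q^*=(H,K)$. Denote its transition density by $\phi^*$ and its filter \eqref{filt} by $g^*$. Let $q\in\Bc$ be arbitrary, write $\E=\E_q$, and define along each trajectory
\[
w_t=v_t-Hz_t,\qquad\varepsilon_t=K^{-1/2}w_t,\qquad e_t=x_t-\hat x_t,\qquad r_t=e_t-Nz_t,
\]
where $\hat x_t$ is produced by $g^*$. Whatever $q$ is, we have
\begin{equation}\label{path}
z_{t+1}=Fz_t+B_-w_t,\qquad e_{t+1}=\bar Ae_t+\bar Bw_t.
\end{equation}
The matrix $\Sigma^{-1/2}[\,F\Sigma^{1/2}\;\;B_-K^{1/2}\,]$ has orthonormal rows. Complete it to an orthogonal matrix $U$ and define $\eta_t\in\R^m$ by
\begin{equation}\label{U}
\begin{bmatrix}\Sigma^{-1/2}z_{t+1}\\ \eta_t\end{bmatrix}=U\begin{bmatrix}\Sigma^{-1/2}z_t\\ \varepsilon_t\end{bmatrix}.
\end{equation}
Under $q^*$, the vectors $\varepsilon_t$ and $\eta_t$ are the forward and backward innovations of the stable part of the model. Under $q$ they need not be white or Gaussian.

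In the rest of this section $T\ge2$, and sums over $t$ run from $0$ to $T-1$. The constants in $O(\cdot)$ depend only on the nominal model, on $q^*$ and on an upper bound for $D_{KL}(\tilde f_0\|f_0)$. By \eqref{DV}, $\E\|x_0\|^2=O(1)$, and so $h(x_0)=-D_{KL}(\tilde f_0\|f_0)-\E\log f_0(x_0)=O(1)$. Lemma~\ref{lem:mom}, \eqref{z} and \eqref{path} then show that $z_t$, $w_t$, $e_t$, $r_t$ and $\eta_t$ have second moments $O(1)$.

The next lemma shows that $r_t$ is driven by the backward innovations alone.

\begin{lemma}\label{lem:r}
There is a matrix $M$ such that $r_{t+1}=\bar Ar_t+M\eta_t$ along every trajectory. Moreover, $MM^T=\Delta-\bar A\Delta\bar A^T$ and $0\le\Delta\le P$.
\end{lemma}

\begin{proof}
Equations \eqref{kal} give $P=\bar AP\tilde A^T+\bar BKB^T$. Multiplying on the right by $S^T$ yields
\begin{equation}\label{cross}
N\Sigma=\bar AN\Sigma F^T+\bar BKB_-^T.
\end{equation}
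Since $U$ is invertible, there are matrices $M'$ and $M$ such that
\[
\bar ANz_t+\bar Bw_t=M'z_{t+1}+M\eta_t
\]
identically in $(z_t,w_t)$. We identify them under $q^*$, where both vectors in \eqref{U} are standard Gaussian. Taking the covariance with $z_{t+1}$ and using \eqref{cross} gives $M'=N$. Together with \eqref{path}, this proves the recursion. Equating the covariances of the two sides gives
\[
\bar A(P-\Delta)\bar A^T+\bar BK\bar B^T=P-\Delta+MM^T,
\]
which by \eqref{kal} is the formula for $MM^T$. It implies $\Delta\ge0$ because $\bar A$ is stable. The bound $\Delta\le P$ holds by definition.
\end{proof}

We measure the distance from $q$ to $q^*$ in the two time directions by
\[
a_t=\E\,D_{KL}\big(\mathrm{law}(\varepsilon_t|x_t)\,\|\,\N(0,I)\big),\qquad
b_t=\E\,D_{KL}\big(\mathrm{law}(\eta_t|x_{t+1})\,\|\,\N(0,I)\big).
\]
Note that $a_t=\E\log(\tilde\phi_t/\phi^*)$. Since $2\log(\phi^*/\phi)=\|v_t\|^2-\|\varepsilon_t\|^2-\log\det K$, the number $a_t$ is finite and
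\begin{equation}\label{da}
\E\big(\|v_t\|^2-\|\varepsilon_t\|^2\big)=2d_t(q)-2a_t+\log\det K.
\end{equation}

\begin{lemma}\label{lem:rev}
We have $\sum_tb_t\le\sum_ta_t+O(\log T)$.
\end{lemma}

\begin{proof}
Complete $z_t$ to linear coordinates $(u_t,z_t)$ of $x_t$ in which $u_{t+1}=A_+u_t+B_+v_t$, where all eigenvalues of $A_+$ have modulus at least one. Put $\ell=\log|\det A_+|$, with $\ell=0$ if $k=n$. In the coordinates $(u,\Sigma^{-1/2}z)$, the linear map $(x_t,\varepsilon_t)\mapsto(x_{t+1},\eta_t)$ is block triangular with diagonal blocks $A_+$ and $U$. Hence
\[
h(x_{t+1})+h(\eta_t|x_{t+1})=h(x_t)+h(\varepsilon_t|x_t)+\ell.
\]
By definition, $a_t=\frac12\E\|\varepsilon_t\|^2+\frac m2\log2\pi-h(\varepsilon_t|x_t)$, and similarly for $b_t$. All the entropies are finite by induction on $t$: the right side above is finite, and each term on the left is bounded above through its second moment. Therefore
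\[
b_t-a_t=\tfrac12\E\big(\|\eta_t\|^2-\|\varepsilon_t\|^2\big)+h(x_{t+1})-h(x_t)-\ell.
\]
As $U$ is orthogonal, $\|\eta_t\|^2-\|\varepsilon_t\|^2=z_t^T\Sigma^{-1}z_t-z_{t+1}^T\Sigma^{-1}z_{t+1}$. Summing over $t$ gives
\[
\sum_t(b_t-a_t)=h(x_T)-T\ell+O(1).
\]
Now let $\tilde u_t=A_+^{-t}u_t=u_0+\sum_{s<t}A_+^{-s-1}B_+v_s$. The powers of $A_+^{-1}$ grow at most polynomially, and by Lemma~\ref{lem:mom} so does $\E\|\tilde u_t\|^2$. The maximum entropy property then gives
\[
h(x_T)-T\ell=h(\tilde u_T,z_T)+O(1)\le O(\log T).\qedhere
\]
\end{proof}

The following estimate is where the Markov property is decisive. It bounds a correlation by the divergence itself, rather than by its square root.

\begin{proposition}\label{prop:bil}
Let $R_1,R_2,\dots$ be an absolutely summable sequence of real $m\times m$ matrices, and let $\|R\|_\infty=\max_\omega\|\sum_{j\ge1}R_je^{-ij\omega}\|$. For every $q\in\Bc$,
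\[
\Big|\sum_{0\le s<t<T}\E\,\varepsilon_t^TR_{t-s}\eta_s\Big|\le\|R\|_\infty\Big(2\sum_ta_t+O(\log T)\Big).
\]
\end{proposition}

\begin{proof}
Put $\bar\varepsilon_t=\E[\varepsilon_t|x_t]$ and $\bar\eta_s=\E[\eta_s|x_{s+1}]$. Taking $\psi$ linear in \eqref{DV} shows that a law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\N(0,I)$. Hence
\[
\E\|\bar\varepsilon_t\|^2\le2a_t,\qquad\E\|\bar\eta_s\|^2\le2b_s.
\]
Let $\mathcal F_t$ be generated by $x_0,v_0,\dots,v_{t-1}$, and let $s<t$. The vector $\eta_s$ is $\mathcal F_{s+1}$-measurable. By the Markov property, $\E[\varepsilon_t|\mathcal F_t]=\bar\varepsilon_t$. Since $\bar\varepsilon_t$ is a function of $x_t$, the Markov property also shows that $\chi=\E[\bar\varepsilon_t|\mathcal F_{s+1}]$ is a function of $x_{s+1}$. Consequently
\[
\E[\varepsilon_t\eta_s^T]=\E[\bar\varepsilon_t\eta_s^T]=\E[\chi\eta_s^T]=\E[\chi\bar\eta_s^T]=\E[\bar\varepsilon_t\bar\eta_s^T].
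\]
The strictly lower triangular block Toeplitz matrix with blocks $R_{t-s}$ has norm at most $\|R\|_\infty$. So the sum in the statement is bounded in absolute value by
\[
\tfrac12\|R\|_\infty\sum_t\E\big(\|\bar\varepsilon_t\|^2+\|\bar\eta_t\|^2\big)\le\|R\|_\infty\sum_t(a_t+b_t).
\]
Lemma~\ref{lem:rev} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm}
Let $c>0$, and let $q^*$ be a critical model with steady-state Kalman filter $g^*$. For every Markov model $q\in\Bc$,
\begin{equation}\label{main}
J_T(g^*,q)\le\tr P-\frac{2(1-\nu)}{\theta T}\sum_ta_t+O\Big(\frac{\log T}{T}\Big).
\end{equation}
If $\nu\le1$, then for every $q\in\Bc$ and every estimator $g$,
\begin{equation}\label{saddle}
J(g^*,q)\le J(g^*,q^*)=\tr P\le J(g,q^*).
\end{equation}
\end{theorem}

\begin{proof}
From \eqref{aux} and \eqref{path},
\begin{align*}
\|e_t\|^2&=e_t^TWe_t-e_{t+1}^TWe_{t+1}+2w_t^T\bar B^TW\bar Ae_t+w_t^T\bar B^TW\bar Bw_t,\\
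\|v_t\|^2&=z_t^TXz_t-z_{t+1}^TXz_{t+1}+2w_t^T(H+B_-^TXF)z_t+w_t^T(I+B_-^TXB_-)w_t.
\end{align*}
Set $\Lambda_t=\theta e_t^TWe_t-z_t^TXz_t$. Subtracting the second identity from $\theta$ times the first and using \eqref{crit}, we get
\[
\theta\|e_t\|^2=\|v_t\|^2-\|\varepsilon_t\|^2+\Lambda_t-\Lambda_{t+1}+2\theta\,w_t^T\bar B^TW\bar Ar_t.
\]
By Lemma~\ref{lem:r}, $r_t=\bar A^tr_0+\sum_{s<t}\bar A^{t-s-1}M\eta_s$. Take expectations and sum over $t$. The terms in $\Lambda$ and in $r_0$ contribute $O(1)$. With $R_j=2\theta K^{1/2}\bar B^TW\bar A^jM$, equations \eqref{theta} and \eqref{da} give
\[
\theta T\big(J_T(g^*,q)-\tr P\big)=2\sum_t\big(d_t(q)-c\big)-2\sum_ta_t+\sum_{0\le s<t<T}\E\,\varepsilon_t^TR_{t-s}\eta_s+O(1).
\]
The first sum is nonpositive, and the formula for $MM^T$ shows that $\|R\|_\infty=\nu$. Thus \eqref{main} follows from Proposition~\ref{prop:bil}.

If $\nu\le1$, then \eqref{main} gives $J(g^*,q)\le\tr P$. Under $q^*$, the covariance of $e_t$ tends to $P$ by \eqref{kal} and \eqref{path}, so $J(g^*,q^*)=\tr P$. Finally, $q^*$ is Gaussian, so its time-varying Kalman filter computes the conditional mean. The error covariance of that filter also tends to $P$, which gives the last inequality in \eqref{saddle}.
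\end{proof}

Next we give a range of tolerances, depending only on the nominal model, in which the test is always passed. Define
\[
Q=B\big(I-D^T(DD^T)^{-1}D\big)B^T,\qquad\beta=\lambda_{\min}(P_0^{-1}Q),\qquad\bar c=\frac{\beta^2}{200\,m}.
\]
For every gain $G$ we have $(B-GD)(B-GD)^T\ge Q>0$. In particular, $0<\beta\le1$.

\begin{proposition}\label{prop:thr}
If $0<c\le\bar c$, then every critical model has $\nu\le0.9$.
\end{proposition}

\begin{proof}
Put $\hat A=P^{-1/2}\bar AP^{1/2}$, $\hat\Delta=P^{-1/2}\Delta P^{-1/2}$ and $\alpha=\|\hat A\|$. By \eqref{kal},
\begin{equation}\label{alpha}
1-\alpha^2=\lambda_{\min}(P^{-1}\bar BK\bar B^T)>0.
\end{equation}
Let $Z=P^{-1/2}(e^{i\omega}I-\bar A)^{-1}M$. By Lemma~\ref{lem:r}, $0\le\hat\Delta\le I$ and
\begin{equation}\label{spec}
ZZ^*=\hat\Delta+\sum_{j\ge1}\big(e^{-ij\omega}\hat A^j\hat\Delta+e^{ij\omega}\hat\Delta(\hat A^j)^T\big)\le\frac{1+\alpha}{1-\alpha}I.
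\end{equation}
Moreover, $\|K^{1/2}\bar B^TW^{1/2}\|^2\le\tr(K\bar B^TW\bar B)=\tr P$, and
\[
\|W^{1/2}P^{1/2}\|^2=\Big\|\sum_{j\ge0}(\hat A^j)^TP\hat A^j\Big\|\le\frac{\tr P}{1-\alpha^2}.
\]
Since $\nu=2\theta\max_\omega\|K^{1/2}\bar B^TWP^{1/2}\hat AZ\|$, these bounds and \eqref{theta} give
\begin{equation}\label{nubound}
\nu\le2\theta\tr P\,\frac{\alpha}{1-\alpha}\le\frac{4\delta}{1-\alpha^2}.
\end{equation}

It remains to bound $\alpha$. Under the critical model, write $v_t=\varepsilon_t+v_t'$ with $v_t'=Hz_t+(K^{1/2}-I)\varepsilon_t$. The process $v'_t$ is stationary. Since $(\sqrt s-1)^2\le s-1-\log s$ for $s>0$, formula \eqref{d} gives $\E\|v_t'\|^2\le2c$. The error of the nominal Kalman filter is obtained by passing $v_t$ through $Z_0=(e^{i\omega}I-\bar A_0)^{-1}\bar B_0$. The computation \eqref{spec}, with $I$ in place of $\hat\Delta$, and the bound $1-\alpha_0^2\ge\beta$ show that $Z_0Z_0^*\le(4/\beta)P_0$. Thus the steady-state response to $\varepsilon_t$ has covariance $P_0$, and the response to $v'_t$ has covariance at most $(8c/\beta)P_0$. The optimality of $P$ and the triangle inequality in $L^2$ yield
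\[
P\le\big(1+\sqrt{8c/\beta}\big)^2P_0.
\]
Also $K\ge(1-2\sqrt c)I$, because $s-1-\log s\ge(1-s)^2/2$ for $0<s\le1$. For $c\le\bar c$, since $m\ge2$, we have $2\sqrt c\le0.1$, $8c/\beta\le0.02$ and $\delta\le0.15\beta$. By \eqref{alpha},
\[
1-\alpha^2\ge\frac{0.9\,\beta}{(1+\sqrt{0.02})^2}\ge\frac23\beta.
\]
Substituting into \eqref{nubound} gives $\nu\le0.9$.
\end{proof}

\begin{corollary}\label{cor:uni}
For $0<c\le\bar c$ there is exactly one critical model. It is least favorable in $\Bc$, its Kalman filter is minimax, and the value of \eqref{game} is $\max_{\Lc}\tr P$.
\end{corollary}

\begin{proof}
Only uniqueness needs proof. Let $q^*$ and $q$ be critical. By Proposition~\ref{prop:thr} and Theorem~\ref{thm}, both are least favorable, so $J(g^*,q)\ge\tr P$. For a linear model $q$, the number $a_t$ does not depend on $t$, and \eqref{main} forces it to vanish. Hence the two models have the same $H$ and $K$.
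\end{proof}

Inequality \eqref{main} also gives a Markov counterpart of the convergence result of \cite{ZL2}.

\begin{corollary}\label{cor:conv}
Suppose that $\nu<1$. If $q\in\Bc$ satisfies $\inf_gJ_T(g,q)\ge\tr P-\epsilon$, then
\[
\frac1T\sum_{t=0}^{T-1}\E_q\log\frac{\tilde\phi_t}{\phi^*}\le\frac{\theta\epsilon}{2(1-\nu)}+O\Big(\frac{\log T}{T}\Big).
\]
\end{corollary}

\begin{proof}
Combine \eqref{main} with $J_T(g^*,q)\ge\tr P-\epsilon$.
\end{proof}

Two variants of the ball deserve comment. First, if $k=0$, then $q^*$ has independent noises and its transition has divergence exactly $c$ at every state. In this case \eqref{saddle} also solves the Markov games in which the tolerance is imposed at each state, or conditionally on $Y_{t-1}$, because those smaller balls contain $q^*$. Second, the initial density can be fixed, as it is in \cite{ZL2}.

\begin{corollary}
Suppose that $\nu\le1$. If $\Bc$ is restricted to models with $\tilde f_0=f_0$, the value of \eqref{game} is still $\tr P$ and $g^*$ is still minimax.
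\end{corollary}

\begin{proof}
Parametrize linear models by the covariance $\Xi$ of $(z_t,v_t)$. It ranges over the convex set of $\Xi>0$ with $\Xi_{11}=[\,A_-\;B_-\,]\,\Xi\,[\,A_-\;B_-\,]^T$. The matrix $K$ is the Schur complement of $\Xi_{11}$, so $2d=\tr\Xi_{22}-m-\log\det K$ is convex in $\Xi$. Hence $d<c$ on the segment from the nominal model to $q^*$, except at $q^*$.

Fix a point $q'\ne q^*$ of this segment. Starting from $f_0$, run the nominal model for a long time, and then move to $q'$ in finitely many small steps, holding each for a long time. The matrices $F$ along the segment form a compact family of stable matrices. So, after the initial phase, the covariance of $z_t$ can be kept arbitrarily close to the current $\Sigma$, and $d_t\le c$ throughout. The optimal error covariance of this Gaussian model tends to that of $q'$. Letting $q'\to q^*$ shows that the value is at least $\tr P$. The reverse bound is in \eqref{saddle}.
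\end{proof}

\section{Performance analysis}\label{sec:perf}

We first compare the Markov game with one in which the transition density may depend on the whole past, as it does in the model of \cite{LN,ZL2}. Let $\Phi=\bar B_0^TW_0\bar B_0$ and $\Psi=\bar B_0^TW_0\bar A_0$, and define $\sigma,\hat\sigma>0$ by
\[
\sigma^2=\tr\Phi^2+2\tr\big(\Psi(P_0-\Delta_0)\Psi^T\big),\qquad\hat\sigma^2=\sigma^2+2\tr(\Psi\Delta_0\Psi^T).
\]

\begin{proposition}\label{prop:exp}
As $c\to0$, the critical model satisfies
\[
\theta=\frac{2\sqrt c}{\sigma}+O(c),\qquad K=I+\theta\Phi+O(c),\qquad H=\theta\Psi N_0+O(c),
\]
and the value of \eqref{game} is $\tr P_0+2\sigma\sqrt c+O(c)$. If $\tilde\phi_t$ may depend on the whole past, still with $d_t\le c$, the value is at least $\tr P_0+2\hat\sigma\sqrt c+O(c)$.
\end{proposition}

\begin{proof}
By \eqref{d} and \eqref{theta}, the quantities $H$, $K-I$ and $\theta$ are $O(\sqrt c)$. Hence $X=O(c)$, and \eqref{crit} gives the formulas for $K$ and $H$. Substituting them into \eqref{d} gives $4c=\theta^2\sigma^2+O(c^{3/2})$. Substituting them into \eqref{dP} gives $\tr P=\tr P_0+\theta\sigma^2+O(c)$. This proves the first part.

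Let $e^0_t$ be the error of the nominal steady-state Kalman filter. This error and the filter's residual are the state and output of the stable system $(\bar A_0,\bar B_0,C,D)$ driven by $v_t$. Estimating $x_t$ from the observations is equivalent to estimating $e^0_t$ from the residuals. Take this system as a new nominal model, with $S=I$. Its Kalman gain is zero, it has the same $P_0$, $\Phi$ and $\Psi$, and its $\Delta_0$ is zero because its state covariance is $P_0$. By the first part, it admits a model $v_t=He^0_t+w_t$ with $d_t=c$ and optimal error $\tr P_0+2\hat\sigma\sqrt c+O(c)$.
\end{proof}

Thus memory changes the leading term of the excess error whenever $\Psi\Delta_0\ne0$.

We next consider filters which keep the nominal matrices,
\begin{equation}\label{obs}
\hat x'_{t+1}=A\hat x'_t+G'_t(y_t-C\hat x'_t),
\end{equation}
with arbitrary deterministic gains $G'_t$ and initial value $\hat x'_0$. This class contains the standard Kalman filter and the robust filters of \cite{LN,Z1}.

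\begin{proposition}\label{prop:obs}
Suppose that $\bar A_0$ is invertible and $SG_0\ne0$. Then, for all sufficiently small $c>0$, no filter of the form \eqref{obs} is minimax for \eqref{game}.
\end{proposition}

\begin{proof}
We have $\bar A-(A-GC)=\bar BHS$. By Proposition~\ref{prop:exp},
\[
\bar BHSG=\theta\,\bar B_0\bar B_0^TW_0\bar A_0P_0\,S^T\Sigma_0^{-1}SG_0+O(c).
\]
Since $S^T$ is injective and the square factors are invertible, this is nonzero for small $c$. Fix such a $c\le\bar c$.

Under $q^*$, let $\mu_t=\E[x_t|Y_{t-1}]$. Then $\mu_{t+1}=\tilde A\mu_t+\tilde G_t\iota_t$ and $y_t=\tilde C\mu_t+\iota_t$, where $\tilde G_t\to G$ and the innovations $\iota_t$ are independent with covariance at least $DKD^T>0$. In $\hat x'_{t+1}-\mu_{t+1}$, the coefficients of $\iota_t$ and $\iota_{t-1}$ are
\[
E_t=G'_t-\tilde G_t,\qquad E'_t=(A-G'_tC)G'_{t-1}-(\tilde A-G'_t\tilde C)\tilde G_{t-1}.
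\]
If \eqref{obs} were minimax, its cost under $q^*$ would be $\tr P$. The time averages of $\E\|\hat x'_t-\mu_t\|^2$ would then tend to zero, and so would those of $\|E_{t-1}\|^2+\|E_t\|^2+\|E'_t\|^2$. Along a subsequence all three matrices would tend to zero. This gives $(A-GC)G=\bar AG$, that is $\bar BHSG=0$, a contradiction.
\end{proof}

Under these conditions a minimax filter cannot be obtained by tuning the gain alone. The filter \eqref{filt} changes $A$ and $C$ as well, although it leaves them unchanged on $\ker S$, the subspace of marginally stable and unstable modes.

\section{Scalar example}\label{sec:ex}

Let $n=p=1$, $|A|\ge1$ and $BD^T=0$. Then $k=0$, and $\rho=|\bar A_0|$ lies in $(0,1)$. Let $\kappa>1$ solve $\kappa-1-\log\kappa=2c$, and put $\xi=\bar B_0^T/\|\bar B_0\|$.

For $K=I+(\kappa-1)\xi\xi^T$ we have $d=c$ and $\bar B_0K=\kappa\bar B_0$. So \eqref{kal} holds with $P=\kappa P_0$ and $G=G_0$. Since $P_0=\|\bar B_0\|^2/(1-\rho^2)$, this model is critical with $\theta=(1-\kappa^{-1})/P_0$, and \eqref{nu} becomes
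\[
\nu=\frac{2(\kappa-1)\rho}{1-\rho}.
\]
The model maximizes $P$ over $\Lc$. Indeed, under any $K'\in\Lc$ the nominal Kalman filter has error $P_0\,\xi^TK'\xi$, and $\xi^TK'\xi\le\kappa$ because the divergence of the marginal $\xi^Tv_t$ is at most $c$.

\begin{proposition}\label{prop:sc}
For this scalar family the following hold.
\begin{enumerate}
\item If $\nu\le1$, the standard steady-state Kalman filter is minimax and the value of \eqref{game} is $\kappa P_0$. The robust filter of \cite{LN} with tolerance $c$ has a strictly larger worst-case cost over $\Bc$.
\item If $\nu>1$, the value of \eqref{game} is strictly larger than $\kappa P_0$, so no model in $\Lc$ is part of a saddle point.
\end{enumerate}
\end{proposition}

\begin{proof}
1) The first assertion is Theorem~\ref{thm}. In the scalar case, the filter of \cite{LN} has gain $AV_tC/(C^2V_t+DD^T)$, where
\[
V_{t+1}=\kappa\left(\frac{A^2V_t\,DD^T}{C^2V_t+DD^T}+BB^T\right).
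\]
The right side is increasing, concave, bounded, and positive at zero. So $V_t$ converges to the unique positive fixed point, which exceeds $P_0$. The limiting gain $G'$ is therefore stabilizing and different from $G_0$, and its nominal error is strictly larger than $P_0$. The model in $\Lc$ which multiplies the noise variance by $\kappa$ in the direction $(B-G'D)^T$ multiplies this error by $\kappa$.

2) We spend a small part of the tolerance on a bias. Fix a block length $L$ and a small $\tau>0$. Let $\kappa_\tau>1$ solve $\kappa_\tau-1-\log\kappa_\tau=2c-\tau^2$, so that
\[
\kappa_\tau=\kappa-\frac{\kappa}{\kappa-1}\tau^2+O(\tau^4).
\]
Given signs $s_0,s_1,\dots\in\{\pm1\}$, take $x_0\sim\N(0,\kappa_\tau P_0)$ and
\[
v_t=w_t+\tau s_j(\operatorname{sign}\bar A_0)^t\,\xi,\qquad jL\le t<(j+1)L,
\]
where $w_t$ is white Gaussian noise with covariance $I+(\kappa_\tau-1)\xi\xi^T$. Every deterministic sign sequence gives a Markov model with $d_t=c$.

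Let $g$ be any estimator. Fix $s_0,\dots,s_{j-1}$ and draw $s_j$ uniformly at random. Consider the Kalman predictor which knows the earlier signs and replaces $s_j$ by zero. At time $t=jL+i$ with $0\le i<L$, its error is the sum of two terms. One is an $\N(0,\kappa_\tau P_0)$ variable independent of $(s_j,Y_{t-1})$. The other, up to a known sign, is $\tau s_j\gamma_i$, where
\[
\gamma_i=\|\bar B_0\|\frac{1-\rho^i}{1-\rho}.
\]
The observations $Y_{t-1}$ carry information on $s_j$ only through at most $L$ residuals of this predictor. Given $s_j$, these are independent and Gaussian, with means $O(\tau)$ and variances at least $DD^T$. Hence $\E\operatorname{Var}(s_j|Y_{t-1})\to1$ as $\tau\to0$, uniformly in $j$ and in the earlier signs. The error of $g$, averaged over block $j$ and over $s_j$, is thus at least
\begin{equation}\label{low}
\kappa P_0+\tau^2\left(\frac1L\sum_{i=0}^{L-1}\gamma_i^2-\frac{\kappa}{\kappa-1}P_0\right)+o(\tau^2).
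\end{equation}
The error in block $j$ does not depend on later signs. We can therefore choose $s_0,s_1,\dots$ successively so that the average error of $g$ is at least \eqref{low} in every block.

As $L\to\infty$, the average of the $\gamma_i^2$ tends to $P_0(1+\rho)/(1-\rho)$. This exceeds $\kappa P_0/(\kappa-1)$ exactly when $\nu>1$. Choosing $L$ large and then $\tau$ small, both independently of $g$, makes \eqref{low} strictly larger than $\kappa P_0$.
\end{proof}

The exact threshold $c^*$ is therefore the tolerance at which $\kappa=(1+\rho)/(2\rho)$. For the random walk with $A=C=BB^T=DD^T=1$, we have $\rho\approx0.382$ and $c^*\approx0.108$. At this tolerance the minimax gain is about $0.618$ and the value is about $2.93$. The filter of \cite{LN} has gain about $0.761$, and the model used in the proof raises its error to about $3.03$.

Two further conclusions follow by keeping $A=C=DD^T=1$ and letting $BB^T\to0$. First, $\beta=1-\rho\to0$ and $c^*\sim\beta^2/16$, so the exponent of $\beta$ in $\bar c$ cannot be improved. Second, $\hat\sigma^2/\sigma^2=(1+\rho^2)/(1-\rho^2)\to\infty$. Giving the least favorable model memory can thus overstate the first-order excess error by an arbitrarily large factor.

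\section{Conclusion}\label{sec:conc}

We have studied the robust filtering game over Markov models with a bound on the expected divergence of each transition. For $c\le\bar c$, and whenever a critical model has $\nu\le1$, the game has a saddle point formed by a time-invariant linear Gaussian model of the nominal order and its Kalman filter. In this range, nonlinear, non-Gaussian and time-varying transitions give the maximizer no long-run advantage. The scalar example shows that this saddle point can fail as soon as $\nu>1$. The form of the minimax filter beyond that point remains open.

\end{document}
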